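# Causal Rounding with Vanishing Constraints and the Height of the Admissible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-up rounding converts a relaxed control with $M$ modes into an integer-valued one. Measured in grid lengths, its worst-case integrated error is logarithmic in $M$ without mixed state-control constraints and linear in $M$ with them. We ask which property of the constraints causes the difference. Let $\tau$ be the length of a longest chain of unions of the sets of modes that the constraints admit. We give a deterministic causal rounding algorithm with error $O(\tau\log(2M/\tau))$ on arbitrary grids.

If the admissible sets are closed under unions or have a mode in common, then every deterministic causal rule has worst-case error at least $(\tau-1)/2$. The algorithm is then optimal up to a logarithmic factor. Sum-up rounding itself is not: for every $\varepsilon>0$ there are union-closed families on which its error reaches $M^{1-\varepsilon}/4$, although $O_\varepsilon(\log M)$ is achievable. For two-sided bounds on a scalar state, we determine the order of the optimal causal error.

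## 1. Introduction

In a mixed-integer optimal control problem, a state $x$ obeys $\dot x=f(x,v)$, and the control takes one of finitely many values $v_1,\dots,v_M$, called modes. A mixed constraint $0\le c(x,v)$ restricts the modes that are available in a given state. We assume that $f$ and $c$ are Lipschitz continuous in $x$. Manns, Kirches, and Lenders [11] treat such problems through the relaxation

$$
\text{(RC)}\qquad
\begin{aligned}
\min_{x,\alpha}\ j(x)\quad\text{s.t.}\quad
&\dot x(t)=\textstyle\sum_{i=1}^M\alpha_i(t)f(x(t),v_i),\quad x(0)=x_0,\\
&\alpha(t)\in[0,1]^M,\quad \textstyle\sum_{i=1}^M\alpha_i(t)=1,\\
&0\le\alpha_i(t)\,c(x(t),v_i)\quad\text{for }1\le i\le M,
\end{aligned}
$$

where the constraints hold for almost all $t\in[0,T]$. A relaxed control $\alpha$ is then rounded to a binary control $\omega$ that selects one mode on each interval of a grid. If the intervals have length at most $\bar\Delta$, the approximation of the state rests on an estimate

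$$
\sup_{t\in[0,T]}\Big\|\int_0^t\alpha(s)-\omega(s)\,\mathrm ds\Big\|_\infty\le C\bar\Delta. \tag{P}
$$

Sum-up rounding (SUR) [13] selects, on each interval, an admissible mode with the largest accumulated deficit. It is *causal*, meaning that it uses no information about later intervals. Its constant is well understood in two extreme situations.

**Proposition 1.1** ([9], [11, Thm. 3.4]). *If all modes are always admissible, SUR satisfies (P) with $C=O(\log M)$ on equidistant grids. If the admissible modes on each interval are those for which $\alpha_i$ has positive integral, it satisfies (P) with $C=\lfloor M/2\rfloor$ on all grids.*

The second bound allows every subset of the modes to be an admissible set. A given function $c$ usually produces far fewer sets. This leads to the question of this article: *given the family of admissible sets, how small can a causal rule make $C$, and does SUR come close?*

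The two extremes are known in combinatorics as the chairman assignment problem [14] and the carpool problem [1, 7]. Coppersmith et al. [5] proved that the greedy rule, which is SUR, is optimal among online rules for both. The closest results for a prescribed family concern pairs. Fiat et al. [8] showed that the optimal deterministic error for the edges of a graph is proportional to its maximum degree. Earlier, Bárány [3] analyzed the online signing of vectors from a prescribed finite set, and Czerwiński et al. [6] recently bounded the greedy rule in that setting.

For larger sets, one can reduce to pairs as in [1], or run a separate copy of SUR for each set. The resulting bounds grow with the number of modes that can occur together with a given mode, or with the number of sets that contain it. Both numbers can be exponential in the parameter used below.

Other recent results bound the carpool error in terms of the number of steps, for the greedy rule [2] and for randomized rules [10]. Our bounds hold for any number of steps. We also note that causality matters here, because an offline rounding with $C\le1$ exists on equidistant grids; see [12].

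### 1.1. Contributions

We introduce a causal algorithm whose constant is at most $4\tau\log_2(16M/\tau)$, where $\tau$ is the *height* of the family of admissible sets (Definition 3.1). The algorithm does not need to know the family.

For families that are closed under unions or have a common mode, we show that no deterministic causal rule achieves less than $(\tau-1)/2$. For arbitrary families, a local version of the height and the logarithm of the largest set size determine the optimal constant up to a polynomial.

Finally, the optimality of SUR at the two extremes does not extend to the families in between. Its constant can be exponentially larger than the optimal one, even if the constraints merely switch fixed groups of modes on and off.

### 1.2. Structure of the Article

Section 2 formulates the rounding model and relates it to (RC). Section 3 states the results, and Section 4 applies them to concrete constraints. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 lists what remains open.

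### 1.3. Notation

We write $[M]=\{1,\dots,M\}$ and $H_m=\sum_{k=1}^m1/k$, and denote the unit vectors by $e_i$. For $w\in\mathbb R^M$ and $S\subset[M]$, let $w(S)=\sum_{i\in S}w_i$. The vector $w|_S$ agrees with $w$ on $S$ and vanishes elsewhere. We set $\Sigma_S=\operatorname{conv}\{e_i:i\in S\}$.

A *family* $\mathcal F$ is a collection of nonempty subsets of $[M]$. Its trace on $S$ is $\mathcal F|_S=\{F\cap S:F\in\mathcal F\}\setminus\{\emptyset\}$, and $\mathcal F_i=\{F\in\mathcal F:i\in F\}$.

## 2. Motivation of the Rounding Model

### 2.1. Causal Rules

We regard $\bar\Delta$ as known and scale time so that $\bar\Delta=1$. Let $\mathcal F$ be a nonempty family. An *input* is a finite sequence of triples

$$
(h_n,F_n,\alpha_n),\qquad 0<h_n\le1,\quad F_n\in\mathcal F,\quad \alpha_n\in\Sigma_{F_n}.
$$

These are the length of the $n$-th interval, its admissible set, and the average of the relaxed control over it. A *causal rule* selects $i_n\in F_n$ as a deterministic function of the first $n$ triples. Its integrated deviation is

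$$
\phi_n=\sum_{k=1}^n h_k(\alpha_k-e_{i_k}),\qquad \phi_0=0.
$$

Each component of the integral in (P) is monotone between grid points. The left side of (P) therefore equals $\max_n\|\phi_n\|_\infty$, as in [11, §5.1].

The *constant* of a rule is the supremum of $\|\phi_n\|_\infty$ over all inputs and all $n$. We denote the infimum over all causal rules by $C^*(\mathcal F)$. SUR selects the first maximizer of $\phi_{n-1}+h_n\alpha_n$ in $F_n$, and its constant is denoted by $C_{\rm SUR}(\mathcal F)$.

We call an input *strict* if $h_n=1$ and $\operatorname{supp}\alpha_n=F_n$ for all $n$. On strict inputs, SUR is exactly the rule SUR-SOS-VC of [11] on an equidistant grid. All our lower bounds hold already for strict inputs.

### 2.2. The Family Induced by the Constraints

Let $F(x)=\{i:0\le c(x,v_i)\}$, and let $\mathcal F_c$ be the family of the nonempty sets $F(x)$. If $(x,\alpha)$ is feasible for (RC), then $\alpha(t)\in\Sigma_{F(x(t))}$ almost everywhere. The state moves during a rounding interval, so a natural choice of admissible set is

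$$
F_n=\bigcup_{t\in[t_{n-1},t_n]}F(x(t)). \tag{2.1}
$$

For this reason, families that are closed under unions are of particular interest.

The choice (2.1) preserves asymptotic feasibility. Let $x^\omega$ be the state of the rounded control, and let $L$ be a Lipschitz constant of $c$. If mode $i$ is selected at time $t$, then $0\le c(x(s),v_i)$ for some $s$ in the same interval. In the original time scale, this gives the componentwise bound

$$
c(x^\omega(t),v_i)\ge-L\big(\|x^\omega-x\|_{L^\infty}+\bar\Delta\|\dot x\|_{L^\infty}\big).
$$

If (P) holds with a fixed $C$ and $\bar\Delta\to0$, then $x^\omega\to x$ uniformly by [11, Thm. 2.1]. Hence the right side tends to zero.

## 3. Statement of the Results

We begin with the parameter that appears in all bounds.

**Definition 3.1.** A sequence $F^1,\dots,F^r$ of sets is *expanding* if no $F^s$ is contained in the union of its predecessors. The *height* $\tau(\mathcal F)$ is the greatest length of an expanding sequence in $\mathcal F$. The *local height* and the largest set size are

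$$
\ell(\mathcal F)=\max_{i\in[M]}\tau(\mathcal F_i),\qquad m(\mathcal F)=\max_{F\in\mathcal F}|F|.
$$

In hypergraph theory, the height is called the Grundy covering number [4]. We omit the argument $\mathcal F$ when it is clear.

**Lemma 3.2.** *Every nonempty family has the following properties.*

1. *The union of its members has at most $\tau m$ elements.*
2. *Closing it under unions does not change $\tau$.*
3. *Taking a trace does not increase $\tau$ or $\ell$, and $\tau(\mathcal F|_S)\le|S|$.*
4. *If it is closed under unions, or if its members have a common element, then $\ell=\tau$.*

*Proof.* An expanding sequence that cannot be extended covers the union, which gives (1). For (2), take an expanding sequence of unions and replace each union by a constituent that contains one of its new elements. For (3), sets whose traces form an expanding sequence form one themselves, and each trace contributes a new element of $S$. Claim (4) is immediate if there is a common element. In a union-closed family, the partial unions of an expanding sequence are again expanding, and all of them contain $F^1$. □

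Our first result replaces the number of modes in Proposition 1.1 by the height, at the cost of a logarithmic factor.

**Theorem 3.3.** *There is a causal rule, depending only on $M$, with the following property. On every input from a family of height $\tau$, it uses $O(\tau M)$ arithmetic operations per interval and satisfies*

$$
\|\phi_n\|_\infty\le4\tau\log_2\frac{16M}{\tau}\qquad\text{for all }n.
$$

The proof is in Section 5.3. By Lemma 3.2 (2), the theorem applies to the sets (2.1) with $\tau=\tau(\mathcal F_c)$. The second result compares this bound with the best possible one.

**Theorem 3.4.** *Every nonempty family satisfies*

$$
\max\Big\{\frac{\ell-1}{2},\,H_m-1\Big\}\le C^*(\mathcal F)\le8\ell^2\log_2(2m)\log_2(2\ell m). \tag{3.1}
$$

*If the family is closed under unions, or if its members have a common element, then*

$$
\max\Big\{\frac{\tau-1}{2},\,H_m-1\Big\}\le C^*(\mathcal F)\le4\tau\log_2(16m). \tag{3.2}
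$$

*Proof.* The upper bound in (3.1) is proved in Section 5.4 and the lower bound in Section 6.2. The lower bound in (3.2) then follows from Lemma 3.2 (4). For the upper bound in (3.2), discard the modes that are never admissible, and combine Theorem 3.3 with Lemma 3.2 (1). □

The third result shows that SUR cannot serve as the rule in Theorem 3.3. Given a partition of $[M]$ into $p$ groups, we call the family of all nonempty unions of groups a *group family*. It has height $p$. It is induced by the constraint $c(x,v_i)=x_{g(i)}$ on $\mathbb R^p$, where $g(i)$ is the group of mode $i$.

**Theorem 3.5.** *Every group family with $p$ groups satisfies*

$$
C^*(\mathcal F)\le12p+4\lceil\log_2M\rceil. \tag{3.3}
$$

*For all integers $k,d\ge1$, there is a group family with $M=2(k+1)^d$ and $p=kd+1$ such that*

$$
C_{\rm SUR}(\mathcal F)\ge\frac12\Big(\frac k4\Big)^d. \tag{3.4}
$$

*In particular, for every $\varepsilon\in(0,1)$ and infinitely many $M$, there is a group family with $C_{\rm SUR}\ge M^{1-\varepsilon}/4$ and $C^*=O_\varepsilon(\log M)$.*

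*Proof.* We prove (3.3) in Section 5.3 and (3.4) in Section 6.3. For the last claim, fix $k$ with $k/4\ge(k+1)^{1-\varepsilon}$ and let $d$ grow. □

## 4. Application to Concrete Constraints

The number of modes is often exponential in the number of physical switches. The height can be much smaller.

**Example 4.1.** Let the modes be the $M=2^r-1$ nonzero on/off patterns of $r$ actuators. Suppose that the state determines a nonempty set $B\subset[r]$ of actuators, at least one of which must be on. The admissible sets satisfy $F_B\cup F_{B'}=F_{B\cup B'}$, and the height is $r$. Theorem 3.3 gives the constant $O(r^2)$, whereas Proposition 1.1 gives $2^{r-1}-1$.

A very simple constraint can nevertheless have maximal height.

**Example 4.2.** Let $x$ be scalar, and let mode $i$ require $x\ge x_{\min}(i)$, with strictly increasing thresholds. The admissible sets are $[1],[2],\dots,[M]$, so $\ell=M$. Theorem 3.4 and Proposition 1.1 give

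$$
\frac{M-1}{2}\le C^*(\mathcal F)\le\Big\lfloor\frac M2\Big\rfloor.
$$

Thus $M$ nested sets already force the full linear growth on every causal rule.

In the gearbox problem of [11, §4], each mode has an operating range $I_i=[x_{\min}(i),x_{\max}(i)]$ for a scalar state. For such constraints our bounds match. Let $E$ be the set of all endpoints of these ranges, and put $q=\max_i|E\cap I_i|$.

**Proposition 4.3.** *Let $\mathcal F$ consist of the nonempty sets $F(x)=\{i:x\in I_i\}$, $x\in\mathbb R$. Then $1+C^*(\mathcal F)$ and $q+\log m$ agree up to universal constant factors.*

*Proof.* Choose $i$ with $|E\cap I_i|=q$. By symmetry, assume that at least $q/2$ of these points are left endpoints. Their admissible sets contain $i$, and in increasing order of the points they form an expanding sequence. Hence $\ell\ge q/2$, and (3.1) gives the lower bound.

For the upper bound, partition $\mathbb R$ into consecutive intervals, called windows. Each window contains exactly $q$ points of $E$, except that the last contains between $1$ and $q$. No range meets three windows. Otherwise it would contain the $q$ points of a middle window as well as its own left endpoint.

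Assign each $F\in\mathcal F$ to one window that contains a point $x$ with $F=F(x)$. We run a separate copy of Algorithm 5.2 for each window, on the modes whose ranges meet it. Each mode occurs in at most two copies, so it suffices to bound the deviation of one copy.

Fix a window $J$. A range that meets $J$ either has an endpoint in $J$ or contains $J$. In both cases it contains a point of $E\cap J$, so the copy has at most $qm$ modes. On $J$, their conditions $x\ge x_{\min}(i)$ fall into at most $q+1$ classes of equivalent conditions, and so do their conditions $x\le x_{\max}(i)$. Each condition is monotone in $x$. If a set $S$ of modes meets at most $s$ classes of each kind, then $F(x)\cap S$ therefore takes at most $2s+1$ values on $J$.

Build the splitting tree by halving the classes of the two kinds alternately, skipping a kind of which only one class is left. Along any path, the heights of the traces in this stage sum to $O(q)$. Once a node meets only one class of each kind, all its traces have height at most one. We complete the tree by halving the modes, which takes at most $\lceil\log_2(qm)\rceil$ further levels. Proposition 5.4 below gives the bound $O(q+\log m)$. □

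## 5. Proof of the Upper Bounds

We describe the idea in Section 5.1 and construct the main building block in Section 5.2. Sections 5.3 and 5.4 assemble the rounding rules.

### 5.1. Key Idea

We concentrate the mass $h_n\alpha_n$ on one mode by passing it down a binary tree. Reducing a choice among many participants to choices between two is a familiar device; compare [1]. At each node we borrow one unit of mass that is supported on admissible modes. One of the two children then holds enough mass to continue, and we return the unit that is left over.

The difficulty is to keep a bounded stock from which a unit can be borrowed inside *every* admissible set, wherever the earlier units were returned. We store the stock in piles of masses $0,1,\dots,K$. We find two consecutive piles such that the larger has at least one unit in the current set and the smaller has less. We borrow from the larger pile and return to the smaller one. The two piles exchange their masses, so the list of masses is unchanged. Moreover, a pile only receives mass on sets where it has little, and this bounds $K$ in terms of the height.

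### 5.2. A Technical Proposition

**Definition 5.1.** A *reservoir* for a family $\mathcal G$ is a deterministic procedure that works in rounds. In each round it is given a set $G\in\mathcal G$, emits a vector $z\in\Sigma_G$, and then receives an arbitrary vector $y\in\Sigma_G$. Its *balance* $b$ is the sum of $y-z$ over the completed rounds.

**Algorithm 5.1** (Reservoir).

*State:* piles $w^0,\dots,w^K\in[0,\infty)^M$, initially $K=0$ and $w^0=0$.

*Input of a round:* a nonempty set $G$.

1. If $w^K(G)<1$, append the pile $w^{K+1}:=w^K+e_{\min G}$ and increase $K$ by one.
2. Let $k$ be the smallest index with $w^k(G)\ge1$.
3. Emit $z:=w^k|_G/w^k(G)$ and receive $y$.
4. Replace the pair $(w^{k-1},w^k)$ by $(w^k-z,\ w^{k-1}+y)$.

The analysis uses the following observation about a single pile.

**Lemma 5.2.** *Suppose that a nonnegative vector $w$ arises from $0$ by finitely many operations of two types:*

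- *(a) decreasing some entries while keeping them nonnegative;*
- *(b) adding an element of $\Sigma_G$, where $G\in\mathcal G$ and the current mass on $G$ is less than one.*

*Then $\|w\|_\infty\le2$ and $\|w\|_1\le2\tau(\mathcal G)$.*

*Proof.* Let $G_1,\dots,G_r$ be the sets used in operations of type (b), in chronological order. Put

$$
D_s=G_s\setminus(G_{s+1}\cup\dots\cup G_r).
$$

The sets $D_s$ are disjoint and cover the support of $w$. Immediately after the $s$-th addition, the mass on $G_s$ is less than two. No entry in $D_s$ increases later, so $w(D_s)<2$. In reverse chronological order, the sets $G_s$ with $D_s\ne\emptyset$ form an expanding sequence. There are thus at most $\tau(\mathcal G)$ of them, and both claims follow. □

**Proposition 5.3.** *Algorithm 5.1 is a reservoir for every family $\mathcal G$. It always satisfies $K\le2\tau(\mathcal G)$ and $\|b\|_\infty\le4\tau(\mathcal G)$.*

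*Proof.* We show by induction that every pile arises as in Lemma 5.2 and that $\|w^k\|_1=k$. Step 1 applies an operation of type (b) to a copy of $w^K$, so it preserves both properties. Afterwards $w^K(G)\ge1$. Hence the index in Step 2 exists, and it is positive because $w^0=0$.

We have $z\in\Sigma_G$ and $z\le w^k$, and the minimality of $k$ gives $w^{k-1}(G)<1$. Step 4 therefore consists of one operation of each type. The two new piles have masses $k-1$ and $k$, which completes the induction.

Lemma 5.2 now gives $K=\|w^K\|_1\le2\tau(\mathcal G)$. Let $\bar w^k$ be the value of the $k$-th pile at the moment it was appended. Step 4 changes the sum of the piles by $y-z$, so

$$
b=\sum_{k=1}^Kw^k-\sum_{k=1}^K\bar w^k.
$$

By Lemma 5.2, all entries of both sums lie in $[0,2K]$. Thus $\|b\|_\infty\le2K\le4\tau(\mathcal G)$. □

### 5.3. Rounding along a Tree

A *splitting tree* is a rooted binary tree whose nodes are nonempty subsets of $[M]$. The root is $[M]$, the leaves are the singletons, and the two children of each inner node partition it. Each inner node owns a reservoir, whose state is kept from one interval to the next.

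**Algorithm 5.2** (Rounding on one interval).

*Input:* a triple $(h,F,\alpha)$.

1. Set $S:=[M]$ and $u:=h\alpha$.
2. While $|S|>1$, do the following.
   - Give $F\cap S$ to the reservoir of $S$, obtain $z$, and set $\gamma:=u+z$.
   - Let $S'$ be the first child of $S$ with $\gamma(S')\ge\gamma(S)/2$.
   - Set $u':=h\,\gamma|_{S'}/\gamma(S')$ and return $y:=\gamma-u'$ to the reservoir.
   - Replace $(S,u)$ by $(S',u')$.
3. Select the only element of $S$.

**Proposition 5.4.** *Algorithm 5.2 is a causal rule. If $b^S$ is the balance of the reservoir of $S$ after $n$ intervals, then*

$$
\phi_{n,j}=\sum_{S\ni j}b^S_j, \tag{5.1}
$$

*where the sum runs over inner nodes. If the reservoirs are copies of Algorithm 5.1 and the input is from $\mathcal F$, then*

$$
|\phi_{n,j}|\le4\sum_{S\ni j}\tau(\mathcal F|_S). \tag{5.2}
$$

*Proof.* We claim that $u\in h\Sigma_{F\cap S}$ throughout the loop. This holds at the root. If it holds at $S$, then $F\cap S\ne\emptyset$, and $\gamma$ is a nonnegative vector of mass $1+h$ that is supported on $F\cap S$. Since $h\le1$, we have

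$$
\gamma(S')\ge\frac{1+h}{2}\ge h.
$$

It follows that $u'\in h\Sigma_{F\cap S'}$ and $u'\le\gamma$. This proves the claim and shows that $y\in\Sigma_{F\cap S}$, as the reservoir requires. At the leaf $\{i\}$ we obtain $i\in F$ and $u=he_i$.

At each visited inner node, $y-z=u-u'$. These differences telescope to $h(\alpha-e_i)$. Summing over the intervals gives $\phi_n=\sum_Sb^S$. Since $b^S$ is supported on $S$, this is (5.1). The reservoir of $S$ only receives sets from $\mathcal F|_S$, so Proposition 5.3 gives (5.2). □

To evaluate (5.2), we use the following estimate. If $s_0,s_1,\dots$ are integers with $s_r\ge2$ and $s_{r+1}\le\lceil s_r/2\rceil$, then

$$
\sum_rs_r\le3s_0. \tag{5.3}
$$

Indeed, $s_{r+1}-1\le(s_r-1)/2$, so $\sum_r(s_r-1)\le2s_0$, and there are at most $s_0$ terms.

*Proof of Theorem 3.3.* Split each node as evenly as possible. A node at depth $d$ then has at most $\lceil M/2^d\rceil$ elements. Let $d_0=\lceil\log_2(M/\tau)\rceil$.

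By Lemma 3.2 (3), the nodes of depth less than $d_0$ contribute at most $\tau d_0$ to the sum in (5.2). A node at depth $d_0$ has at most $\tau$ elements. The remaining nodes therefore contribute at most $3\tau$, by $\tau(\mathcal F|_S)\le|S|$ and (5.3). Hence

$$
\|\phi_n\|_\infty\le4\tau(d_0+3)\le4\tau\log_2(16M/\tau).
$$

A visit to $S$ takes $O(\tau|S|)$ operations, and by (5.3) the sizes of the visited inner nodes sum to at most $3M$. □

*Proof of (3.3).* First halve the number of groups until each node is a single group. In this stage, $\tau(\mathcal F|_S)$ is the number of groups in $S$. By (5.3), the stage contributes at most $3p$ to the sum in (5.2). Then halve within each group. This adds at most $\lceil\log_2M\rceil$ inner nodes to any path, each with a trace of height one. □

### 5.4. Families of Small Local Height

We obtain a local version of Proposition 5.3 by averaging reservoirs.

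**Lemma 5.5.** *A family $\mathcal G$ with local height at most $\ell$ and sets of size at most $m$ has a reservoir with $\|b\|_\infty\le8\ell^2\log_2(2m)$.*

*Proof.* For each mode $i$ and each integer $0\le s\le\log_2m$, keep a copy of Algorithm 5.1 for

$$
\mathcal G_{i,s}=\{G\in\mathcal G:i\in G,\ 2^s\le|G|<2^{s+1}\}.
$$

This family has height at most $\ell$, so the balance of the copy satisfies $\|b^{i,s}\|_\infty\le4\ell$.

Given $G$, put $s=\lfloor\log_2|G|\rfloor$ and call the copies $(i,s)$ for the $2^s$ smallest elements $i$ of $G$. Emit the average of their outputs, and pass the received vector $y$ to each of them. The balance of this reservoir is

$$
b=\sum_s2^{-s}\sum_ib^{i,s}.
$$

The entry $b^{i,s}_j$ vanishes unless $i$ lies in a member of $\mathcal G_{j,s}$. By Lemma 3.2 (1), there are at most $\ell2^{s+1}$ such modes $i$. Each $s$ thus contributes at most $8\ell^2$ to $|b_j|$, and there are at most $\log_2(2m)$ values of $s$. □

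*Proof of the upper bound in (3.1).* By Lemma 3.2 (1), applied to $\mathcal F_i$, each mode shares an admissible set with fewer than $\ell m$ other modes. A greedy coloring with at most $\ell m$ colors therefore gives distinct colors to the elements of each admissible set.

Choose a splitting tree that separates the color classes within its first $\lceil\log_2(\ell m)\rceil$ levels. Equip its nodes with the reservoirs of Lemma 5.5, which apply by Lemma 3.2 (3). A node inside a color class only receives singletons. There $y=z$ in every round, so its balance is zero. Hence (5.1) has at most $\log_2(2\ell m)$ nonzero terms, each of absolute value at most $8\ell^2\log_2(2m)$. □

## 6. Construction of Large Deviations

We first pass to a compact set of reachable deviations. We use it in Section 6.2 for arbitrary causal rules and in Section 6.3 for SUR.

### 6.1. Preparations

Fix a family and a causal rule. Let $R$ be the closure of the set of all deviations $\phi_n$, $n\ge0$, that the rule produces on strict inputs. If $R$ is unbounded, there is nothing to prove, so we assume that it is compact. We have $0\in R$, the entries of every element of $R$ sum to zero, and the constant of the rule is at least

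$$
C_R=\max_{\phi\in R}\|\phi\|_\infty.
$$

**Lemma 6.1.** *For all $\phi\in R$, $F\in\mathcal F$, and $\alpha\in\Sigma_F$, there is $j\in F$ with $\phi+\alpha-e_j\in R$. If the rule is SUR, then $j$ can be chosen to maximize $\phi+\alpha$ over $F$.*

*Proof.* Choose deviations $\phi^\nu\to\phi$ that are produced by strict inputs, and choose $\alpha^\nu\in\Sigma_F$ with support $F$ and $\alpha^\nu\to\alpha$. Extend the $\nu$-th input by $(1,F,\alpha^\nu)$. By causality, the earlier decisions are unchanged. Along a subsequence, the rule selects the same $j$ on the new interval. Both assertions follow by passing to the limit. □

### 6.2. Arbitrary Causal Rules

The next two lemmas give the lower bound in (3.1). The first is the usual argument for the chairman problem (compare [5]), which we include for completeness.

**Lemma 6.2.** *We have $C_R\ge H_m-1$.*

*Proof.* Choose $F\in\mathcal F$ with $|F|=m$. We show for $k=m,\dots,1$ that some $\phi\in R$ is at least $H_m-H_k$ on a $k$-element set $A\subset F$. For $k=m$, take $\phi=0$. For the step from $k\ge2$ to $k-1$, apply Lemma 6.1 with $\alpha$ uniform on $A$. At least $k-1$ entries in $A$ increase by $1/k$. □

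The second lemma examines exposed faces of the reachable set. It is modeled on Bárány's treatment of two-way choices [3].

**Lemma 6.3.** *We have $C_R\ge(\ell-1)/2$.*

*Proof.* Let $F^1,\dots,F^\ell$ be an expanding sequence whose members all contain $i$. For $2\le s\le\ell$, choose $j_s\in F^s\setminus(F^1\cup\dots\cup F^{s-1})$. These modes are distinct and differ from $i$. For $\theta\in\mathbb R$, define

$$
\xi(\theta)=\theta e_i+\sum_{s=2}^{\ell}s\,e_{j_s},
\qquad
\eta(\theta)=\max_{\phi\in R}\xi(\theta)^{\mathsf T}\phi.
$$

The function $\eta$ is convex and has Lipschitz constant at most $C_R$. If $\phi$ is a maximizer at $\theta$, then $\phi_i$ belongs to the subdifferential $\partial\eta(\theta)$.

Fix $s\in\{2,\dots,\ell\}$ and $t\in(0,1)$. Among the maximizers at $\theta=s$, choose one, $\phi$, with the smallest entry $\phi_i$. Lemma 6.1 gives $j\in F^s$ with

$$
\phi'=\phi+te_i+(1-t)e_{j_s}-e_j\in R.
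$$

The set $F^s$ contains no $j_r$ with $r>s$. Thus the entries of $\xi(s)$ on $F^s$ equal $s$ at $i$ and $j_s$ and are smaller elsewhere. Since

$$
\eta(s)\ge\xi(s)^{\mathsf T}\phi'=\eta(s)+s-\xi_j(s),
$$

we have $j\in\{i,j_s\}$, and $\phi'$ is a maximizer as well. The case $j=i$ would give $\phi'_i<\phi_i$, contrary to the choice of $\phi$. Hence $\phi'_i=\phi_i+t$.

Letting $t\to1$ shows that $\partial\eta(s)$ has length at least one. These $\ell-1$ intervals have disjoint interiors and lie in $[-C_R,C_R]$, which proves the claim. □

### 6.3. Sum-up Rounding on Group Families

From now on, $\mathcal F$ is a group family and the rule is SUR. In [11, §6], single entries of the deviation are arranged into a staircase with steps of one grid length. We build staircases whose steps are entire groups, and we use each staircase to produce much higher steps in the next one.

**Lemma 6.4.** *Let $\phi\in R$ and $F\in\mathcal F$.*

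1. *If $i$ maximizes $\phi$ over $F$, $j\in F$, and $0\le\varepsilon\le1/2$, then $\phi+\varepsilon(e_j-e_i)\in R$.*
2. *Replacing all entries of $\phi$ in $F$ by their mean gives an element of $R$.*

*Proof.* For (1), let $\varepsilon<1/2$ and $\alpha=(1-\varepsilon)e_i+\varepsilon e_j$. Then $i$ is the only maximizer of $\phi+\alpha$ over $F$, and Lemma 6.1 applies. The case $\varepsilon=1/2$ follows because $R$ is closed.

For (2), minimize the Euclidean norm over the elements of $R$ that agree with $\phi$ outside $F$. All of them have the same sum on $F$. A minimizer is constant on $F$, because otherwise a small transfer from a largest to a smallest entry, as in (1), would decrease its norm. □

We call the operation in (2) *leveling* $F$.

**Definition 6.5.** A set $X\in\mathcal F$ has *reach* $P>0$ if the following holds. Whenever $\phi\in R$ has a constant value $\mu$ on $X$, there is $\psi\in R$ that agrees with $\phi$ outside $X$ and satisfies $\max_{i\in X}\psi_i\ge\mu+P$.

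By Lemma 6.4 (1), a group of two modes has reach $1/2$. The next lemma uses one high entry to raise a whole set.

**Lemma 6.6.** *Let $X,A\in\mathcal F$ be disjoint and of equal size, and let $X$ have reach $P$. Let $\phi\in R$ have mean $\mu$ on $X\cup A$. Define $\phi^g$ to equal $\mu-g/2$ on $X$, $\mu+g/2$ on $A$, and $\phi$ elsewhere. Then $\phi^g\in R$ for all $g\in[0,P]$.*

*Proof.* Leveling $X\cup A$ gives $\phi^0\in R$. Since $R$ is closed, there is a largest $g\in[0,P]$ such that $\phi^{g'}\in R$ for all $g'\in[0,g]$. Suppose that $g<P$.

Applying the reach of $X$ to $\phi^g$ yields $\psi\in R$ that agrees with $\phi^g$ outside $X$ and satisfies

$$
\max_{i\in X}\psi_i\ge\mu-g/2+P>\mu+g/2.
$$

The maximum of $\psi$ over $X\cup A$ is thus attained in $X$. By Lemma 6.4, we may transfer any amount $\varepsilon\in[0,1/2]$ from there to an element of $A$, and then level $X$ and $A$ separately. Since $\psi(X)=\phi^g(X)$, the result is $\phi^{g+2\varepsilon/|X|}$. This contradicts the maximality of $g$. □

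**Lemma 6.7.** *Let $X,A_1,\dots,A_k\in\mathcal F$ be pairwise disjoint and of equal size. If $X$ has reach $P$, then their union $Y$ has reach $kP/4$.*

*Proof.* Let $\phi\in R$ have the constant value $\mu$ on $Y$. We consider vectors that agree with $\phi$ outside $Y$, equal $\mu+\lambda_0$ on $X$, and equal $\mu+\lambda_r$ on $A_r$, where $\sum_{r=0}^k\lambda_r=0$. By Lemma 6.6, the following move keeps such a vector in $R$:

$$
\text{replace }(\lambda_0,\lambda_r)\text{ by any pair with the same sum and }0\le\lambda_r-\lambda_0\le P. \tag{6.1}
$$

Put $\beta=k/2-1/(k+1)$, so that $\sum_{r=1}^k(r-\beta)=1+\beta$. Let $\Psi(\sigma)$ be the staircase with

$$
\lambda_0=-(1+\beta)\sigma,\qquad\lambda_r=(r-\beta)\sigma\quad(1\le r\le k).
$$

We have $\Psi(0)=\phi\in R$. Let $\sigma$ be the largest number in $[0,P/2]$ with $\Psi(\sigma)\in R$, and suppose that $\sigma<P/2$. We move $X$ up the staircase and down again.

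*Upward pass.* For $r=1,\dots,k$, level $X\cup A_r$. By induction, $\lambda_0=(r-2-\beta)\sigma$ before step $r$, and $\lambda_0=\lambda_r=(r-1-\beta)\sigma$ after it.

*Downward pass.* Fix $\delta>0$. For $r=k,\dots,1$, set $\lambda_r=(r-\beta)(\sigma+\delta)$ and compensate in $\lambda_0$. Since all levels sum to zero, after step $r$ we have

$$
\lambda_0=(r-2-\beta)\sigma-\delta\sum_{s=r}^k(s-\beta).
$$

The gap created in this step is therefore

$$
\lambda_r-\lambda_0=2\sigma+\delta\kappa_r,
\qquad
\kappa_r=(r-\beta)+\sum_{s=r}^k(s-\beta).
$$

If $r\ge\beta$, all terms of $\kappa_r$ are nonnegative. If $r<\beta$, then $\sum_{s=r}^k(s-\beta)\ge1+\beta$, and so $\kappa_r\ge r+1$. Since $2\sigma<P$, all gaps lie in $[0,P]$ for sufficiently small $\delta$. Every step of the downward pass is then a move (6.1).

It follows that $\Psi(\sigma+\delta)\in R$ for all small $\delta>0$, which is a contradiction. Hence $\Psi(P/2)\in R$. Its value on $A_k$ is $\mu+(k-\beta)P/2\ge\mu+kP/4$. □

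*Proof of (3.4).* Let $X_0$ be a group of two modes. For $0\le r<d$, obtain $X_{r+1}$ from $X_r$ by adding $k$ new groups of size $|X_r|$. The set $X_d$ has $2(k+1)^d$ modes and consists of $kd+1$ groups.

In the resulting group family, Lemma 6.7 shows inductively that $X_r$ has reach $\frac12(k/4)^r$. Applying the reach of $X_d$ to $0\in R$ gives $C_{\rm SUR}(\mathcal F)\ge C_R\ge\frac12(k/4)^d$. □

## 7. Concluding Remarks

For union-closed families, and for families with a mode that is always admissible, the height determines the optimal causal rounding constant up to a logarithmic factor. For group families, (3.2) and (3.3) show that $1+C^*$ has order $p+\log M$. Proposition 4.3 gives the corresponding answer for operating ranges of a scalar state.

Two gaps remain. We do not know whether $\tau\log_2(16m)$ in (3.2) can always be replaced by $O(\tau+\log m)$. We also do not know whether the exponent of $\ell$ in (3.1) can be lowered to one.

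Our lower bounds concern deterministic causal rules and allow arbitrarily many intervals. Like the constant in [11, Thm. 3.4], they range over relaxed controls without reference to a state equation. A particular state equation may exclude the worst inputs. In that case Theorem 3.3 still applies, with $\tau$ equal to the height of only those admissible sets that actually occur.
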